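# Instance-Optimal Rates in Multi-class Sparse Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Bayes directions of a multi-class problem share a sparse support, joint estimation is expected to beat pairwise estimation. We show that the gain is governed by the geometry of the class means. For an individual configuration of means, we determine the local minimax excess misclassification risk, up to constants that do not depend on the number of classes, their distances or the Bayes error. The rate is $s(\operatorname{tr}W+\|W\|\log p)/N$, where $W$ is an explicit matrix built from the Gaussian areas of the Bayes decision boundaries. One polynomial-time classifier attains this rate without knowing the configuration. The ratio $\operatorname{tr}W/\|W\|$ acts as an effective number of classes. It decides when feature selection is free and quantifies the loss of pairwise methods.

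## 1. Introduction

Consider $K\ge2$ equally likely classes, and let $X\in\mathbb R^p$ have the $\mathcal N(\mu_k,\Sigma)$ density $f_k$ in class $k$. The training sample has $n$ independent observations per class, where $n$ is a multiple of 3, and $N=nK$. The error of a classifier $\mathcal C$ exceeds the Bayes error by
$$\mathcal E(\mathcal C)=\frac1K\int\Big(\max_k f_k(x)-f_{\mathcal C(x)}(x)\Big)dx. \tag{1}$$
We assume that the Bayes directions $\beta_{kl}=\Sigma^{-1}(\mu_l-\mu_k)$ are supported on one unknown set $T$ with $|T|\le s$. The covariance is unknown, with eigenvalues in $[1/\kappa,\kappa]$ for some $\kappa\ge2$.

Xia (2014) and Mai, Yang and Zou (2019) proposed a grouped LASSO for $\beta_{12},\dots,\beta_{1K}$. Xia bounded its estimation error for weakly correlated features and gave numerical evidence that it improves on pairwise estimation. Gaynanova and Kolar (2015) obtained optimal conditions for variable selection with bounded $K$. For two classes at Mahalanobis distance $\Delta$, Cai and Zhang (2019) showed that the minimax excess risk is of order $s\log p/n$ for fixed $\Delta$, and $e^{-(1/8+o(1))\Delta^2}s\log p/n$ for growing $\Delta$. Growing $K$ was studied by Luo and Qi (2017), Abramovich and Pensky (2019), and Moryoussef and Kipnis (2026). Bing, Li and Wegkamp (2024) gave fast upper bounds on the excess risk when all pairwise distances are comparable.

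These results do not say how hard a given problem is. Among a thousand classes, all the errors may come from one pair, or they may be spread over all pairs. Our aim is the optimal rate for each configuration, which to our knowledge has not been determined before.

We first fix notation. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $V^j$ is the $j$-th row of $V$. The vector $Z$ is standard Gaussian, with density $\varphi$, and $\Phi$ is the normal distribution function. On a hyperplane $\{\langle\omega,z\rangle=b\}$ with $\|\omega\|=1$, the Gaussian surface measure is $\sigma(E)=\varphi(b)\,\mathbb P(Z\in E\mid\langle\omega,Z\rangle=b)$.

A *configuration* $\mathbf m=(m_1,\dots,m_K)$ is a list of distinct points affinely spanning $\mathbb R^d$. It represents the whitened means $\Sigma^{-1/2}\mu_k$. Put
$$v_{kl}=m_l-m_k,\qquad \Delta_{kl}=\|v_{kl}\|,\qquad H_{kl}(z)=\Delta_{kl}/2-\langle v_{kl},z\rangle/\Delta_{kl}.$$
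The Bayes rule assigns $m_k+z$ to class $k$ when $H_{kl}(z)\ge0$ for all $l\neq k$. Let $R_k$ be its error in class $k$, and let $R=K^{-1}\sum_kR_k$. The *confusion graph* has the symmetric edge weights
$$a_{kl}=\frac{\gamma_{kl}}{K\Delta_{kl}},\qquad \gamma_{kl}=\sigma\{H_{kl}=0,\ H_{kj}\ge0\text{ for all }j\ne k,l\}. \tag{2}$$
Let $q_k=(\sqrt K e_k,m_k)\in\mathbb R^{K+d}$ and $q_{kl}=q_l-q_k$. Define
$$W=\sum_{k<l}a_{kl}\,q_{kl}q_{kl}^\top,\qquad K_{\rm eff}=\frac{\operatorname{tr}W}{\|W\|}\in[1,K-1],\qquad \psi=\frac sN\big(\operatorname{tr}W+\|W\|\log p\big). \tag{3}$$
Informally, $a_{kl}$ is the price of a squared error in $\beta_{kl}$, and $\|q_{kl}\|^2/N=2/n+\Delta_{kl}^2/N$ is the noise level of one of its coordinates.

We prove that $\psi$ is the optimal rate. To attain it, we select features by the convex program
$$\min_{(b_{kl})}\ \sum_{k<l}\hat a_{kl}\Big(\frac12b_{kl}^\top Sb_{kl}-\hat\delta_{kl}^\top b_{kl}\Big)+\lambda\sum_{j=1}^p\Big(\sum_{k<l}\hat a_{kl}(b_{kl}^j)^2\Big)^{1/2}. \tag{4}$$
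Here $S$ is the pooled covariance, $\hat\delta_{kl}=\hat\mu_l-\hat\mu_k$, and $\hat a_{kl}$ estimates (2). Xia's estimator with a common tuning parameter is (4) for the star graph centred at class 1.

Weighting pairs by their confusability goes back at least to Loog, Duin and Haeb-Umbach (2001). Graphs weighted by facet areas occur in optimal transport (Kitagawa, Mérigot and Thibert, 2019) and Gaussian isoperimetry (Milman and Neeman, 2022). Our main technical step is a stability bound for (2) that loses only logarithms in $K$ and $1/R$. It extends the normal-cone argument of Nazarov (2003) to faces of codimension two.

Section 2 states the results, Section 3 gives the algorithm, Section 4 works out examples, and Section 5 contains the proofs.

## 2. Theoretical properties

Constants $c,C,C_0,C_1,\dots$, and those implicit in $\asymp$, depend only on $\kappa$. Put $\ell=\log(K/R)$. Throughout we assume that, for a sufficiently large $C_1$,
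$$\max_kR_k\le\tfrac14,\qquad s\ge\ell,\qquad p\ge n\vee s^2,\qquad n\ge C_1s\log^{15}(pN/R). \tag{5}$$
The first condition implies $\Delta_{kl}\ge4/3$, because $R_k\ge\Phi(-\Delta_{kl}/2)$. No upper bound is placed on $\max\Delta_{kl}$. The exponent 15 has not been optimized.

Let $D=(n/s)^{1/30}$. Call a pair *near* if $\Delta_{kl}\le D$, and *far* otherwise. A family $(v'_{kl})$ is *$r$-close* to $\mathbf m$ if, after linear isometric embedding in a common Euclidean space, $\|v'_{kl}-v_{kl}\|\le r\Delta_{kl}$ for all pairs. Fix any radius with
$$3\sqrt{s\log p/n}\le r\le D^{-14}.$$
Let $\Theta(\mathbf m)$ be the set of models from Section 1 for which $(\Sigma^{1/2}\beta_{kl})$ is $r$-close to $\mathbf m$.

The first lemma relates the graph to the Bayes error. Write $A=\sum_{k<l}a_{kl}$, $\bar a_{kl}=\varphi(\Delta_{kl}/2)/(K\Delta_{kl})\ge a_{kl}$, and $\bar A=\sum_{k<l}\bar a_{kl}$.

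**Lemma 1.** *We have $cR\sqrt{\log(1/\max_kR_k)/\ell}\le A\le R$. Moreover, $\sum_{k<l} a_{kl}\Delta_{kl}^2\le C\ell A$ and $\sum_{k<l}\bar a_{kl}\Delta_{kl}^2\le C\ell\bar A$.*

Individual facets can appear or vanish under arbitrarily small perturbations. The total change is nevertheless small.

**Proposition 2.** *There are numbers $\eta_{kl}\ge0$, indexed by ordered near pairs, with $K^{-1}\sum\eta_{kl}\le CA/D^5$ and the following property. Let $(v'_{kl})$ be $D^{-13}$-close to $\mathbf m$, define $H'_{kl}$ from it, and let $|u|,|u'|\le D^{-12}$. Then for every near pair,*
$$\Big|\sigma\{H'_{kl}=u,\ H'_{kj}\ge u'\text{ for all }j\ne k,l\}-\gamma_{kl}\Big|\le\eta_{kl}.$$
*The same holds if the constraints with $(k,j)$ far are dropped.*

For a feature set $J$, let $\rho_{kl}(J)=\min\{\|\Sigma^{1/2}(\beta_{kl}-b)\|:\operatorname{supp}b\subset J\}$. Let $\hat{\mathcal C}_J$ be ordinary LDA on $J$, trained on $n/3$ observations per class.

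**Proposition 3.** *Take a model in $\Theta(\mathbf m)$ and a fixed set $J$ such that*
$$s\le|J|\le3s,\qquad \rho_{kl}(J)\le C_0D^{-14}\Delta_{kl}\quad\text{for all }k\ne l. \tag{6}$$
*Then $\mathbb E\,\mathcal E(\hat{\mathcal C}_J)\le C\sum_{k<l}a_{kl}\rho_{kl}(J)^2+Cs\operatorname{tr}W/N$.*

**Proposition 4.** *Take a model in $\Theta(\mathbf m)$, and let $\hat T$ be the set selected in Section 3. There is an event $\mathcal A$, independent of the third subsample, with $\mathbb P(\mathcal A^c)\le C\psi$, on which $\hat T$ satisfies (6). Furthermore,*
$$\mathbb E\Big[1_{\mathcal A}\sum_{k<l}a_{kl}\rho_{kl}(\hat T)^2\Big]\le C\psi.$$

The upper bound follows at once from Propositions 3 and 4.

**Theorem 5.** *The classifier $\hat{\mathcal C}$ of Section 3, whose only inputs are the data, $s$ and $\kappa$, satisfies*
$$\sup_{\Theta(\mathbf m)}\mathbb E\,\mathcal E(\hat{\mathcal C})\le C\,\frac sN\big(\operatorname{tr}W+\|W\|\log p\big)$$
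*for every configuration $\mathbf m$ obeying (5).*

The matching lower bound needs some room in the support. The condition $d\le s/2$ below is automatic when $K\le s/2+1$.

**Theorem 6.** *For every configuration obeying (5) with $d\le s/2$,*
$$\inf_{\tilde{\mathcal C}}\sup_{\Theta(\mathbf m)}\mathbb E\,\mathcal E(\tilde{\mathcal C})\asymp\frac sN\big(\operatorname{tr}W+\|W\|\log p\big),$$
*where the infimum is over all classifiers, including those that know $\mathbf m$. If a set of $s$ features containing $T$ is revealed, the minimax risk is of order $s\operatorname{tr}W/N$.*

Thus not knowing the features costs a factor of order $1+\log p/K_{\rm eff}$.

We turn to pairwise methods. A *pairwise scheme* consists of rules $\phi_{kl}:\mathbb R^p\to\{k,l\}$. The rule $\phi_{kl}$ may use all observations of classes $k$, $l$ and a reference class 1, together with the within-class residuals of every class. Let $\mathcal C^*$ be the Bayes rule, and let $B_{kl}$ be the region where $f_k$ and $f_l$ are the two largest densities. Put
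$$\mathcal E_{kl}(\phi)=\frac1K\int_{B_{kl}}|f_k-f_l|\,1\{\phi\ne\mathcal C^*\},\qquad \mathcal E_{\rm pw}=\sum_{k<l}\mathcal E_{kl}(\phi_{kl}).$$
This is the excess risk when an oracle names the two most probable classes and their binary rule decides between them. If the $\phi_{kl}$ compare $K$ scores, as when each $\beta_{1k}$ is estimated separately, then the classifier that picks the highest score has excess risk at least $\mathcal E_{\rm pw}$.

**Theorem 7.** *Under the conditions of Theorem 6, suppose also that $R\ge e^{-K}$. Then*
$$c\,A\,\frac{s\log p}n\le\inf_{(\phi_{kl})}\sup_{\Theta(\mathbf m)}\mathbb E\,\mathcal E_{\rm pw}\le C\bar A\,\frac{s\log p}n.$$
*Consequently every pairwise scheme exceeds the optimal rate by a factor of at least $c\min(K_{\rm eff},\log p)$. This factor has the exact order when $\bar A\asymp A$.*

## 3. Algorithm

Split each class into three equal subsamples. Let $S_i$ and $\hat\delta^{(i)}_{kl}$ be computed from subsample $i$.

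**Step 1: pilot directions.** Put $\lambda_0=D/\sqrt n$. For $k<l$, let $\tilde\beta_{kl}=-\tilde\beta_{lk}$ be the $b$-part of a solution of
$$\min_{b,u}\big\{|b|_1+\sqrt s\,u:\ \|b\|\le u,\ |S_1b-\hat\delta^{(1)}_{kl}|_\infty\le\lambda_0u\big\}. \tag{7}$$
This is a conic Dantzig selector in the style of Belloni, Rosenbaum and Tsybakov (2017).

**Step 2: the graph.** Put $\hat v_{kl}=S_1^{1/2}\tilde\beta_{kl}$. For $k<l$, compute $\hat a_{kl}$ from (2) with the vectors $(\hat v_{kj})_j$, replacing the conditional probability in $\sigma$ by a frequency among $N^3$ Gaussian draws. Form $\hat W$ from $\hat a_{kl}$ and $\hat q_{kl}=(\sqrt K(e_l-e_k),\hat v_{kl})$ as in (3).

**Step 3: features that keep all classes apart.** Over $x\in[0,1]^p$ with $\sum_jx_j\le s$, minimize
$$\max_{k<l}\ \sum_j(1-x_j)(\tilde\beta_{kl}^j)^2/\|\tilde\beta_{kl}\|^2.$$
Put $T_0=\{j:x_j\ge1/2\}$, so that $|T_0|\le2s$.

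**Step 4: features for the confusable classes.** Solve (4) on subsample 2, with
$$\lambda^2=C_2(\operatorname{tr}\hat W+\|\hat W\|\log p)/N$$
for a large constant $C_2$. Let $T_1$ index the $s$ largest group norms in the solution.

**Step 5: refitting.** Put $\hat T=T_0\cup T_1$, and output $\hat{\mathcal C}=\hat{\mathcal C}_{\hat T}$ trained on subsample 3.

If Step 3 or 4 is undefined, it returns the first $s$ features. The procedure consists of $O(K^2)$ convex programs and polynomially many Gaussian draws. The draws lie on the decision hyperplanes, so their number does not grow as the Bayes error decreases.

## 4. Examples

For two classes, $W$ has rank one and $\psi\asymp\Delta e^{-\Delta^2/8}s\log p/n$. Under (5), which is stronger than their sample size condition, this identifies the factor $e^{o(\Delta^2)}$ in Cai and Zhang (2019).

Now let $e^{-K}\le R\le K^{-8}$. Lemma 1 gives $A\asymp R$ and $\operatorname{tr}W\asymp KR$. The three configurations below can have the same $K$ and the same Bayes error. Each has minimal squared distance $\Delta^2\asymp\log(1/R)$.

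| Configuration | Order of $K_{\rm eff}$ | Order of $N\psi/(sR)$ |
|---|---|---|
| Regular simplex | $K$ | $K+\log p$ |
| Equally spaced on a line | $K/\log(1/R)$ | $K+\log(1/R)\log p$ |
| On a line, one gap $\Delta$ and the others $3\Delta$ | $1$ | $K\log p$ |

In the first case, symmetry makes $W$ a multiple of a projection of rank $K-1$. In the second, the graph is a path with weights of order $R/K$, so the two diagonal blocks of $W$ have norms of order $R$ and $R\Delta^2$. In the third, one edge carries a constant fraction of the trace. Hence the optimal rate is not determined by $K$, the Bayes error and the order of the minimal separation.

## 5. Proofs

Call a quantity *negligible* if it is at most $(pN/R)^Ce^{-cD^2}$. The constant $C_1$ is chosen last. By (5), $D$ is then large, $\log p\le D^2/9$, and each negligible quantity below is at most $(R/pN)^5$. By Lemma 1 this is $O(AD^{-31})$. We often use
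$$s/n=D^{-30},\qquad s\operatorname{tr}W/N\ge2sA/n=2AD^{-30}. \tag{8}$$

If $\Pi$ is an orthogonal projection of rank at most two, then
$$\mathbb P(\|\Pi Z\|>x)\le e^{-x^2/2},\qquad \sigma\{\|\Pi z\|>x\}\le e^{-x^2/2}\ \text{ on every hyperplane}. \tag{9}$$
Indeed, on a hyperplane with offset $b$, the second quantity is at most $\varphi(b)\mathbb P(b^2+\chi_2^2>x^2)$.

When $k$ is fixed, we abbreviate $v_{kj},\Delta_{kj},H_{kj}$ to $v_j,\Delta_j,H_j$, and put $\omega_j=v_j/\Delta_j$. Call $z$ *typical* if its projection on the span of any one or two of the $v_j$ has norm at most $D/4$. By (9), atypical points have negligible Gaussian measure and negligible $\sigma$-measure. At typical points, $H_j\ge D/4$ for every far $j$.

Call distinct near indices $l,j$ *transversal* if the angle $\vartheta$ between $\omega_l$ and $\omega_j$ has $\sin\vartheta\ge1/(2D)$. In that case $1-|\cos\vartheta|\ge1/(8D^2)$. We begin with a preliminary lemma on ties among three classes.

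**Lemma 8.** *Fix $k$.*

*(i) If $l\ne j$ are near, $z$ is typical and $|H_l(z)|,|H_j(z)|\le1/(16D)$, then $l,j$ are transversal.*

*(ii) Let $0<t<1/(8D^3)$. The probability that the two smallest of the near $H_j(Z)$ lie in $[-t,t]$ and have transversal indices is at most $Ct^2D^4R_k$.*

**Proof.** (i) Assume $\Delta_l\ge\Delta_j$. Write $v_j=\alpha v_l+y$ with $y\perp v_l$, and put $h=\|y\|$. Then $|\alpha|\le1$ and $\sin\vartheta=h/\Delta_j$. The claim is clear if $h>1/2$.

Suppose $h\le1/2$. Since all distances exceed 1, we have $|\alpha|\Delta_l\ge\sqrt3\Delta_j/2$ and $|1-\alpha|\Delta_l\ge\sqrt3/2$. The identity
$$\Delta_jH_j(z)-\alpha\Delta_lH_l(z)=\tfrac12\alpha(\alpha-1)\Delta_l^2+\tfrac12h^2-\langle y,z\rangle$$
gives $3\Delta_j/8\le1/8+1/8+hD/4$. Hence $h/\Delta_j\ge1/(2D)$.

(ii) Split the near indices at random into $J_1$ and $J_2$. With probability $1/4$, the smallest value has its index in $J_1$ and the second smallest in $J_2$. It therefore suffices to bound, for a fixed split,
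$$\int_{[-t,t]^2}\sum_{l,j}p_{lj}(u)\,du,$$
where the sum is over transversal $(l,j)\in J_1\times J_2$. Here $p_{lj}(u)$ is the density of $(H_l(Z),H_j(Z))$ at $u$, times the conditional probability of the polyhedron
$$P_u=\{H_i\ge u_1\text{ for }i\in J_1,\ H_i\ge u_2\text{ for }i\in J_2\}.$$
Consider the sets
$$E_{lj}=\{z+x_1\omega_l+x_2\omega_j:\ z\in P_u,\ H_l(z)=u_1,\ H_j(z)=u_2,\ x\in[1/D,2/D]^2\}.$$
The point of $P_u$ nearest to $z+x_1\omega_l+x_2\omega_j$ is $z$. So two such sets overlap in a null set, unless their defining flats of codimension two coincide. Since the affine functions $H_i$ are distinct, a coincidence imposes a nontrivial affine equation on $u$. Hence the sets are essentially disjoint for almost every $u$.

Let $\Gamma$ be the Gram matrix of $\omega_l,\omega_j$. On $E_{lj}$,
$$x_1H_l+x_2H_j=x^\top u-x^\top\Gamma x\le|x|_1\big(t-1/(8D^3)\big)<0.$$
Thus $E_{lj}$ lies in the error region of class $k$. With $b=(\Delta_l/2-u_1,\Delta_j/2-u_2)$, a change of variables gives
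$$\mathbb P(Z\in E_{lj})=p_{lj}(u)\det\Gamma\int_{[1/D,2/D]^2}e^{-x^\top b-x^\top\Gamma x/2}dx\ge cD^{-4}p_{lj}(u).$$
Therefore $\sum p_{lj}(u)\le CD^4R_k$ for almost every $u$. ∎

**Proof of Lemma 1.** Over the $l$-th facet of the cell $\{\min_jH_j\ge0\}$, erect the half-cylinder of points $z+x\omega_l$ with $x>0$. These sets lie outside the cell. They are disjoint because nearest points are unique. Since $\Phi(-x)\ge\varphi(x)/(1+x)$ for $x\geq0$,
$$\sum_l\frac{\gamma_{kl}}{1+\Delta_{kl}/2}\le R_k. \tag{10}$$
This gives $A\le R$.

The Gaussian isoperimetric inequality (Borell, 1975) bounds the perimeter of the cell from below:
$$\sum_l\gamma_{kl}\ge\varphi(\Phi^{-1}(R_k))\ge cR_k\sqrt{\log(1/R_k)}.$$
Hence $\sum_{k<l} a_{kl}\Delta_{kl}\ge cR\sqrt{\log(1/\max_kR_k)}$. Pairs with $\Delta_{kl}^2>C'\ell$ contribute at most $Ke^{-C'\ell/16}$ to $\sum\bar a_{kl}\Delta_{kl}^2$. For large $C'$, this is an arbitrarily small multiple of $R/\sqrt\ell$. Splitting each sum at $\Delta_{kl}^2=C'\ell$ proves the remaining claims. ∎

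**Proof of Proposition 2.** Fix $k$, and put $\epsilon=D^{-13}$ and $\tau=4\epsilon D$. For near $l$, let
$$\gamma_l^\pm=\sigma\{H_l=0,\ H_j\ge\mp\tau\text{ for all }j\ne k,l\}.$$

*Comparison with $\gamma_l^\pm$.* The perturbed unit normals satisfy $\|\omega'_j-\omega_j\|\le2\epsilon$. Take a rotation $O$ with $O\omega_l=\omega'_l$ and $\|O-I\|\le2\epsilon$. Put $b=\Delta_l/2$ and $b'=\|v'_l\|/2-u$, so that $|b'-b|\le\frac32\epsilon D$. The map
$$z\mapsto z'=O(z+(b'-b)\omega_l)$$
takes $\{H_l=0\}$ onto $\{H'_l=u\}$. It multiplies $\sigma$ by $\varphi(b')/\varphi(b)$, which differs from 1 by at most $C\epsilon D^2$.

By (9), outside a negligible set, $z$ is typical and $|\langle O^\top\omega'_j-\omega_j,z\rangle|\le\epsilon D$ for all $j$. There, $|H'_j(z')-H_j(z)|\le3\epsilon D$ for near $j$, and both values exceed 1 for far $j$. So both assertions hold with
$$\eta_{kl}=\gamma_l^+-\gamma_l^-+C\epsilon D^2\gamma_l^++\text{a negligible term}.$$

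*Summing the errors.* Let $F_l$ consist of the typical $z$ with $H_l(z)=0$ and $\min_{j\ne k,l}H_j(z)\in[-\tau,\tau)$. Its measure is $\gamma_l^+-\gamma_l^-$ up to a negligible term. Put $t=16\tau D^2$, and consider $z+x\omega_l$ with $z\in F_l$ and $x\in[t,2t]$.

At this point $H_l=-x$, and every other near $H_j$ is strictly larger. This is immediate if $H_j(z)>0$. If $H_j(z)\in[-\tau,0]$, Lemma 8(i) gives
$$H_j(z+x\omega_l)\ge-\tau-x+x/(8D^2)>-x.$$
So the sets $F_l+[t,2t]\omega_l$ are disjoint.

On these sets the second smallest near value is at most $3t$. Its index $j$ has $|H_j(z)|\le5t$, and so is transversal to $l$. The sets thus lie in the event of Lemma 8(ii) at level $3t$. Each has Gaussian measure at least $ct\,\sigma(F_l)$. It follows that
$$\sum_l\sigma(F_l)\le CtD^4R_k\le CR_k/D^6.$$
By (10), $\sum_{l\text{ near}}\gamma_{kl}\le DR_k$. Now average over $k$ and use $R\le CDA$, which follows from Lemma 1. ∎

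**Proof of Proposition 3.** Work in whitened coordinates, and let $P$ be the orthogonal projection on $\Sigma^{1/2}\mathbb R^J$. Put
$$v'_{kl}=P\Sigma^{1/2}\beta_{kl},\qquad \Delta'_{kl}=\|v'_{kl}\|,\qquad w_{kl}=(I-P)\Sigma^{1/2}\beta_{kl}.$$
Then $\|w_{kl}\|=\rho_{kl}(J)$. The family $(v'_{kl})$ describes the marginal model on $J$, and it is $D^{-13}$-close to $\mathbf m$. The excess risk of $\hat{\mathcal C}_J$ is the sum of two parts.

*The excess risk of the marginal Bayes rule.* For an observation from class $k$ with noise $Z$,
$$\log(f_k/f_j)=\Delta'_jH'_j(Z)+g_j,\qquad g_j=\tfrac12\|w_j\|^2-\langle w_j,Z\rangle.$$
The $g_j$ are jointly independent of the $H'_j(Z)$. Suppose that the Bayes rule says $k$ and the marginal Bayes rule says $l$. Then
$$-g_l/\Delta'_l\le H'_l\le0,\qquad H'_j\ge-g_j/\Delta'_j\ \text{ for all }j,\qquad f_k-f_l\le f_k\min(1,g_l).$$
For far $l$ this event has negligible probability. Outside a negligible event, $|g_j|/\Delta'_j\le D^{-12}$ for all near $j$.

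Condition on the $g_j$ and integrate the bound of Proposition 2 over the value of $H'_l$. Up to a negligible term, a near pair contributes to (1) at most
$$C\,\frac{\gamma_{kl}+\eta_{kl}}{K\Delta_{kl}}\,\mathbb Eg_l^2\le C(a_{kl}+\eta_{kl}/K)\,\rho_{kl}(J)^2.$$
Since $\rho_{kl}(J)^2\le CD^{-26}$ for near pairs, the $\eta$ terms sum to $O(AD^{-31})$. This is acceptable by (8).

*The excess risk of $\hat{\mathcal C}_J$ within the marginal model.* Work in the range of $P$, of dimension $s'=|J|$. Let $\bar S$ be the whitened pooled covariance, which has $\nu=K(n/3-1)\ge N/4$ degrees of freedom. Let $\xi_k\sim\mathcal N(0,3I/n)$ be the errors of the class means. The rotation-invariant event
$$\mathcal G=\{\|\bar S^{-1}-I\|\le D^{-14},\ \max_k\|\xi_k\|\le D^{-14}\}$$
has negligible complement, by the standard Gaussian norm and singular value bounds (Davidson and Szarek, 2001).

Fix $k,l$. Put $\xi_-=\xi_l-\xi_k$ and $\xi_+=(\xi_k+\xi_l)/2$, which are independent. Write $Z-v'_l/2=-u\omega'_l+y$, where $u=H'_l(Z)$ and $y\perp v'_l$. LDA prefers $l$ to $k$ only if
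$$(v'_l+\xi_-)^\top\bar S^{-1}(-u\omega'_l+y-\xi_+)\ge0.$$
On $\mathcal G$, this implies
$$\Delta'_lu\le2|g(y)|,\qquad g(y)=(v'_l+\xi_-)^\top\bar S^{-1}(y-\xi_+).$$
Also on $\mathcal G$, the component of $\bar S^{-1}(v'_l+\xi_-)$ orthogonal to $v'_l$ has norm at most $CD^{-14}\Delta_l$. So $2|g(y)|/\Delta'_l\le D^{-12}$ outside a negligible event. We may therefore discard far $l$, and restrict attention to $0\le u\le D^{-12}$.

For fixed $y$ we have $|g(y)|\le\|y\|\zeta_1+\zeta_2$, where
$$\zeta_1=|(v'_l+\xi_-)^\top\bar S^{-1}y|/\|y\|,\qquad \zeta_2=|(v'_l+\xi_-)^\top\bar S^{-1}\xi_+|.$$
By rotation invariance, the law of $(\zeta_1,\zeta_2,1_{\mathcal G})$ does not depend on $y$. For the same reason, each off-diagonal entry of $\bar S^{-1}1_{\mathcal G}$ has second moment at most
$$\frac{4\,\mathbb E\|\bar S-I\|_F^2}{s'(s'-1)}\le\frac CN.$$
Hence $\mathbb E\zeta_1^21_{\mathcal G}\le C\|q_{kl}\|^2/N$ and $\mathbb E\zeta_2^21_{\mathcal G}\le C\Delta_{kl}^2/n$.

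Choose $C_3$ so that $\mathbb E[(1+\|y\|^2)1\{\|y\|^2>C_3s\}]\le e^{-3s}$, and put $\zeta=\sqrt{C_3s}\,\zeta_1+\zeta_2$. Take the expectation over the training sample first. By Proposition 2, the region $\|y\|^2\le C_3s$ contributes at most
$$\frac{\gamma_{kl}+\eta_{kl}}K\int_0^\infty\Delta'_lu\,\mathbb P(2\zeta\ge\Delta'_lu,\ \mathcal G)\,du\le C\Big(a_{kl}+\frac{\eta_{kl}}K\Big)\Big(\frac{s\|q_{kl}\|^2}N+\frac{\Delta_{kl}^2}n\Big).$$
These terms sum to $O(s\operatorname{tr}W/N)$, by Lemma 1, $s\ge\ell$ and (8).

In the region $\|y\|^2>C_3s$, drop the constraints from the other classes. The pair then contributes at most $C\bar a_{kl}\Delta_{kl}^2e^{-3s}/n$. Because $s\ge\ell$, the sum of these terms is at most $CKe^{-3s}/n\le CA/n$. ∎

**Proof of Proposition 4.** Theorem 1 of Raskutti, Wainwright and Yu (2010) gives, with probability at least $1-Ce^{-c\nu}$,
$$\|S_i^{1/2}h\|\ge\tfrac14\|\Sigma^{1/2}h\|-9\sqrt{\kappa\log p/\nu}\,|h|_1\quad\text{for all }h\in\mathbb R^p.$$
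Apply this to each column of a matrix $E$ and use Minkowski's inequality. Outside a negligible event, for $i=1,2$,
$$\sum_j\|E^j\|\le4\sqrt s\|E\|_F\quad\Longrightarrow\quad\operatorname{tr}(E^\top S_iE)\ge c\|E\|_F^2. \tag{11}$$

*The pilot.* Since $\|\beta_{kl}\|\ge c$, Bernstein's inequality shows that $(\beta_{kl},\|\beta_{kl}\|)$ is feasible in (7) for all pairs, outside a negligible event. Write $\beta=\beta_{kl}$ and $h=\tilde\beta_{kl}-\beta$, and let $\tilde u$ be the optimal $u$. Optimality gives
$$|h_{T^c}|_1+\sqrt s(\tilde u-\|\beta\|)\le|h_T|_1,$$
while $\tilde u\ge\|\beta\|-\|h\|$. Hence $|h|_1\le3\sqrt s\|h\|$ and $\tilde u\le\|\beta\|+\|h\|$. By (11),
$$c\|h\|^2\le h^\top S_1h\le3\sqrt s\lambda_0\|h\|\,(2\|\beta\|+\|h\|).$$
As $\sqrt s\lambda_0=D^{-14}$, we obtain $\|h\|+\|S_1^{1/2}h\|\le CD^{-14}\Delta_{kl}$.

The indicator of $T$ therefore has value at most $CD^{-28}$ in Step 3. Rounding at $1/2$ at most doubles the value. So $\|(\beta_{kl})_{T_0^c}\|\le CD^{-14}\Delta_{kl}$. This proves (6) for a suitable $C_0$, whatever $T_1$ is.

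*The graph.* Outside a negligible event,
$$\|\Sigma_{TT}^{-1/2}(S_1)_{TT}\Sigma_{TT}^{-1/2}-I\|\le D^{-14}.$$
By polar decomposition, the map $\Sigma^{1/2}b\mapsto S_1^{1/2}b$, for $b$ supported on $T$, is then within $D^{-14}$ of an isometry. So $(\hat v_{kl})$ is $D^{-13}$-close to $\mathbf m$. By Hoeffding's inequality, all Monte Carlo frequencies are accurate to $1/N$ outside a negligible event. Let $\mathcal A$ exclude all the negligible events listed so far.

On $\mathcal A$, Proposition 2 and the bound $\varphi(\Delta_{kl}/2)/\Delta_{kl}\le CR_k$ give
$$\sum_{\rm near}|\hat a_{kl}-a_{kl}|\le C\big(A/D^5+R/n\big)\le CA/D^5. \tag{12}$$
For far pairs, $(\hat a_{kl}+a_{kl})\|q_{kl}\|^2$ is negligible.

Let $W'$ be built as in (3) from the weights $\hat a_{kl}$ and the true vectors $\Sigma^{1/2}\beta_{kl}$. Near pairs have $\|q_{kl}\|^2\le KD^2$. So both $\hat W$ and $W'$ are within $C\operatorname{tr}W/D^3$ of $W$ in nuclear norm, after embedding. Since $\log p\le D^2$, the functional $\operatorname{tr}(\cdot)+\|\cdot\|\log p$ has the same order at all three matrices. In particular, $s\lambda^2\asymp\psi$.

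*Selection.* Condition on subsample 1 and the Monte Carlo draws. Let $V$ and $\Xi$ have columns $\sqrt{\hat a_{kl}}\,\beta_{kl}$ and $\sqrt{\hat a_{kl}}(\hat\delta^{(2)}_{kl}-S_2\beta_{kl})$ respectively. Let $W'_1,W'_2$ be the diagonal blocks of $W'$.

The errors in the means contribute to $\Xi^j$ a vector whose squared norm is distributed as $3\Sigma_{jj}Z^\top W'_1Z/N$. The covariance error contributes a vector of norm
$$\|(W'_2)^{1/2}(\bar S-I)y\|,\qquad \bar S=\Sigma^{-1/2}S_2\Sigma^{-1/2},\quad y=\Sigma^{1/2}e_j.$$
The vector $(\bar S-I)y$ is distributed as
$$(\chi^2_\nu/\nu-1)y+\nu^{-1}(\chi_\nu^2)^{1/2}\|y\|Z^\perp,$$
where $Z^\perp$ is an independent standard Gaussian vector in $y^\perp$.

For $M\succeq0$, we have $Z^\top MZ\le2\operatorname{tr}M+3t\|M\|$ with probability at least $1-e^{-t}$ (Laurent and Massart, 2000). Take $t=3\log p$, use the usual tail bounds for $\chi^2_\nu$, and apply a union bound over $j$. For large $C_2$, the part of $\mathcal A$ on which $\max_j\|\Xi^j\|>\lambda/2$ has probability at most $Cp^{-2}$.

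On the rest of $\mathcal A$, the standard grouped LASSO argument applies (Lounici et al., 2011; Xia, 2014). In the variables $\sqrt{\hat a_{kl}}\,b_{kl}$ the objective is coercive. Any minimizer $\hat V=V+E$ satisfies
$$\operatorname{tr}(E^\top S_2E)+\lambda\sum_{j\notin T}\|E^j\|\le3\lambda\sum_{j\in T}\|E^j\|.$$
By (11), $\|E\|_F^2\le Cs\lambda^2$. The definition of $T_1$ gives $\|\hat V_{T_1^c}\|_F\le\|E\|_F$. Therefore
$$\sum_{k<l}\hat a_{kl}\rho_{kl}(\hat T)^2\le\kappa\|V_{T_1^c}\|_F^2\le4\kappa\|E\|_F^2\le C\psi.$$
By (6) and (12), replacing $\hat a$ by $a$ costs $O(AD^{-31})$.

On the exceptional part of $\mathcal A$, (6) alone gives $\sum a_{kl}\rho_{kl}(\hat T)^2\le CD^4\psi$. Since $D^4\le p$, its contribution to the expectation is $O(\psi)$. ∎

For the lower bounds we add weak features to $\mathbf m$. Put $s_0=\lfloor s/2\rfloor$ and $\delta=\sqrt{s\log p/n}$. Call $U=(U_1,U_2)\in\mathbb R^{(p-d)\times(K+d)}$ *admissible* if it has at most $s_0$ nonzero rows, $\max_k\sqrt K\|U_1e_k\|\le\delta$, and $\|U_2\|_F\le\delta$. In class $k$, let
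$$X_0\sim\mathcal N(m_k,I_d),\qquad X_1\mid X_0\sim\mathcal N(Uq_k-U_2X_0,\ I_{p-d}).$$
The covariance of $X=(X_0,X_1)$ has eigenvalues in $[1/2,2]$, and the Bayes directions use at most $d+s_0\le s$ features. The vector $(X_0,X_1+U_2X_0)$ has identity covariance and mean $(m_k,Uq_k)$. Moreover $\|Uq_{kl}\|\le3\delta\Delta_{kl}$. So the model belongs to $\Theta(\mathbf m)$.

A direct calculation shows that the Kullback–Leibler divergence between the training laws under $U$ and $U'$ is $N\|U-U'\|_F^2/2$. The Fisher information for the entries of $U$ is $NI$.

**Lemma 9.** *There are $\varepsilon_{kl}\ge0$ with $\sum_{k<l}\varepsilon_{kl}\le CAD^{-31}$ such that, for all admissible $U,U'$ and every rule $\phi$,*
$$\mathcal E^U_{kl}(\phi)+\mathcal E^{U'}_{kl}(\phi)\ge c\,a_{kl}\|(U-U')q_{kl}\|^2-\varepsilon_{kl}.$$

**Proof.** For far pairs, the first term on the right is negligible. Fix a near pair, and put $b_j=Uq_{kj}$ and $\tau=D^{-12}$. Write $x_0=m_k+z$ and $t=\sqrt KU_1e_k-U_2z$. Under $U$,
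$$f_k=\varphi(z)\varphi(x_1-t),\qquad \log(f_k/f_j)=\Delta_jH_j(z)-\langle b_j,x_1\rangle+\langle b_j,t\rangle+\tfrac12\|b_j\|^2.$$

Write $z=z^*-u\omega_l$ with $|\Delta_lu|\le\tau/40$. Take $z^*$ in the set $\{H_l=0,\ H_j\ge\tau\text{ for }j\ne k,l\}$, which has measure at least $\gamma_{kl}-\eta_{kl}$ by Proposition 2. Remove a negligible set of $(z^*,x_1)$, under the product of $\sigma$ and the standard Gaussian measure. We may then assume that $z^*$ is typical and that, for both $U$ and $U'$ and all such $u$,
$$\|t\|\le CD^{-13},\qquad|\langle t,x_1\rangle|\le1,\qquad|\langle b_j,x_1\rangle|\le D\|b_j\|/40\quad\text{for all }j.$$

It follows that $f_k\ge c\varphi(z^*)\varphi(x_1)$, that $\log(f_k/f_j)\ge\tau/2$ for $j\ne k,l$, and that
$$\log(f_k/f_l)=\Delta_lu-\langle b_l,x_1\rangle+O(D^{-26})\in[-\tau/10,\tau/10].$$
So $x\in B_{kl}$ in both models.

Let $L=|\langle b_l-b'_l,x_1\rangle|$, and suppose that $L\ge CD^{-26}$. Let $\Delta_lu$ range over the middle third of the interval between $\langle b_l,x_1\rangle$ and $\langle b'_l,x_1\rangle$. There the two log-ratios have opposite signs and absolute values at least $L/6$. The rule $\phi$ must disagree with one of the two Bayes rules. Integrating over $u$, $x_1$ and $z^*$, we find that the left side of the claim is at least
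$$\frac{c\,(\gamma_{kl}-\eta_{kl})_+}{K\Delta_{kl}}\big(\|b_l-b'_l\|^2-CD^{-52}\big),$$
up to a negligible term. The removed set is handled by Cauchy–Schwarz. Since $\|b_l-b'_l\|^2\le4D^{-26}$, the bound on $\sum\eta_{kl}$ completes the proof. ∎

**Proof of Theorem 6.** The upper bounds are Theorem 5, and Proposition 3 with $J\supset T$.

For the lower bounds, note that $\mathcal E(\mathcal C)\ge\sum_{k<l}\mathcal E_{kl}(\mathcal C)$ for every classifier. Given $\tilde{\mathcal C}$, let $\hat U$ minimize $\mathcal E^{U}(\tilde{\mathcal C})$ over the compact set of admissible $U$. Lemma 9 gives
$$2\mathcal E^U(\tilde{\mathcal C})\ge c\operatorname{tr}\big[(\hat U-U)W(\hat U-U)^\top\big]-CAD^{-31}. \tag{13}$$

*The trace term.* Fix $s_0$ rows. Give their entries independent densities $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$, with $h=N^{-1/2}$. Since $d<K$, the resulting $U$ is admissible. The prior has Fisher information $\pi^2NI$. The matrix van Trees inequality (Gill and Levit, 1995) bounds the mean squared error matrix of these entries from below by $((1+\pi^2)N)^{-1}I$. So the trace in (13) has expectation at least $cs\operatorname{tr}W/N$.

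By (8), the remainder in (13) is smaller than this by a factor $O(1/D)$. This prior uses a fixed set of features, so it also proves the claim for revealed support.

*The norm term.* Form $s_0$ disjoint blocks of $M=\lfloor(p-d)/s_0\rfloor\ge\sqrt p$ rows. In each block, independently choose one row uniformly at random. Set it to $hw^\top$, where $w$ is a leading unit eigenvector of $W$ and $h^2=\log p/(24N)$. Then $U$ is admissible.

Given the other blocks, two locations in one block have divergence $Nh^2\le\frac14\log M$. By Fano's inequality, any guess of the location is wrong with probability at least $1/4$. The candidate values of $Uw$ on the block are at squared distance $2h^2$ from each other. So each block contributes at least $h^2/8$ to $\mathbb E\|(\hat U-U)w\|^2$. The trace in (13) then has expectation at least $c\|W\|s\log p/N$.

Taking the better of the two priors proves the theorem. ∎

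**Proof of Theorem 7.** For the lower bound, use the same blocks and the same $h$, with $U_2=0$. Fill each chosen row of $U_1$ with independent uniform signs times $h$. Then $U$ is admissible and $\Sigma=I$. The residuals are ancillary and independent of the class means.

For each pair, let $\hat U^{kl}$ minimize $\mathcal E_{kl}^U(\phi_{kl})$ over this finite family. It depends on at most three class means. Given the signs and the other blocks, two locations in one block have divergence at most $3Nh^2\le\frac14\log M$ for these data.

With probability $1/2$, the signs of classes $k$ and $l$ differ. The chosen entry of $Uq_{kl}$ then has absolute value $2\sqrt Kh$. Fano's inequality gives
$$\mathbb E\|(\hat U^{kl}-U)q_{kl}\|^2\ge cs\log p/n.$$
The prior is the same for all pairs. Applying Lemma 9 and summing proves the lower bound.

For the upper bound, run the algorithm separately for each pair, with one edge of weight 1 and the pooled matrices $S_i$. This is a pairwise scheme. The proof of Proposition 4, which now needs no estimate of the weight, gives (6) for that pair. For a near pair it also gives
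$$\mathbb E\,1_{\mathcal A}\rho_{kl}^2\le Cs\|q_{kl}\|^2\log p/N.$$

The quantity $\mathcal E_{kl}$ is at most $2/K$ times the two-class excess risk. Bound the latter by the proof of Proposition 3, with all indices $j\ne k,l$ deleted. Each surface measure is then that of a whole hyperplane, and so is at most $C\varphi(\Delta_{kl}/2)$. Up to a negligible term,
$$\mathbb E\,\mathcal E_{kl}\le C\bar a_{kl}\big(s\|q_{kl}\|^2\log p/N+\Delta_{kl}^2/n\big).$$
Sum over pairs, using Lemma 1 and $\ell\le\min(s,2K)$.

Finally, the same facts give $\operatorname{tr}W\asymp KA$. Hence $As\log p/(n\psi)\asymp\min(K_{\rm eff},\log p)$. ∎
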